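# Minimal Networks and Dynamic Constraint Solving by Variable Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bi-functional constraints* can be solved completely and incrementally by *variable substitution*. We determine how far this extends. Let Γ be a fixed finite constraint language over a finite domain, containing the constraints $x=a$. We give an incremental substitution algorithm that takes $O(m\log^2 m)$ time on a problem of size $m$. It always returns the *minimal network* if and only if Γ has bounded width and is congruence 3-permutable. Here the minimal network consists of the projections of the solution set on the variables, the constraint scopes and any listed tuples of boundedly many variables. For every other Γ, computing these projections either needs time $m^{4/3-o(1)}$ under the 3SUM or APSP hypothesis, or is as hard as deciding sparse linear systems over a prime field.

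We also classify the languages that allow fast retraction. If Γ has a Mal'tsev and a majority polymorphism, satisfiability can be maintained under arbitrary insertions and deletions in $O(\log^2 m)$ amortized time. Otherwise, under the OMv hypothesis, $m^{1/2-o(1)}$ time per update is needed, even for chronological backtracking.

## 1 Introduction

A Constraint Logic Programming (CLP) system keeps a store of constraints that grows during a derivation and shrinks on backtracking. The system needs to know whether the store is satisfiable, and which values and combinations of values are still possible. For bi-functional constraints, these questions are cheap to answer: one variable is substituted for another, and a union-find structure records the substitutions (Zhang and Yap 2002).

Zhang and Yap (2011) extended substitution to binary functional constraints in a Constraint Satisfaction Problem (CSP), and pointed out that the same technique drives unification and Gaussian elimination. Their canonical form disposes of the functional part of a problem and leaves the rest to a general solver. This raises two questions. For which constraints can substitution be the whole solver? Can any other method of similar cost do more?

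We study these questions for every fixed finite language Γ over a finite domain that contains the constraints $x=a$. There are two tasks. The first is to compute the *minimal network*, that is, to remove every value and tuple that occurs in no solution. The input may also list tuples of variables, of bounded length, whose possible values are wanted. The second task is to maintain satisfiability while constraints are inserted and deleted.

Table 1 gives the results, and every language falls in at least one of its rows. The upper bounds are deterministic and unconditional, with constants that depend on Γ and on the length of the listed tuples. The lower bounds apply to all algorithms, under the hypotheses shown.

| Language | Minimal network | Amortized time per update |
|---|---|---|
| Mal'tsev and majority | $O(m\log^2 m)$ | $O(\log^2 m)$ |
| 3-permutable, bounded width, not Mal'tsev | $O(m\log^2 m)$ | at least $m^{1/2-o(1)}$ (OMv) |
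| not 3-permutable | at least $m^{4/3-o(1)}$ (3SUM or APSP) | at least $m^{1/2-o(1)}$ (OMv) |
| not of bounded width | as hard as sparse linear systems | at least $m^{1/2-o(1)}$ (OMv) |

*Table 1. The cost of the two tasks on problems of size $m$.*

Our minimal network algorithm substitutes Boolean *views* of variables rather than the variables themselves, and it needs no knowledge of Γ. We prove, without any hypothesis, that it is complete exactly for the first two rows. The main step is to show that in these languages several constraints cannot conflict on an irreducible part of a variable unless one of them is functional on that part. Substitution has already dealt with the functional case.

Section 2 gives the background. Section 3 introduces substitution on views, and Section 4 proves its completeness. Section 5 shows where it fails and gives the corresponding lower bounds. Section 6 treats deletion. Related work is reviewed in Section 7, and Section 8 concludes.

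## 2 Preliminaries

A *language* Γ is a finite set of nonempty relations on a finite set $D$. Except in Corollary 2, **every language contains the unary relation $\{a\}$ for each $a\in D$.** A CSP over Γ consists of variables and a list of constraints. Each constraint applies a relation of Γ to a tuple of variables, its *scope*.

**Definition 1.** Fix $k\ge2$. A *probe* is a constraint of arity at most $k$ whose relation is universal. The *minimal network* of a CSP with probes consists of the projections of its solution set on every variable, every constraint scope and every probe scope. The *size* $m$ is the total number of variables, constraints and probes.

With a probe on every pair of variables, we obtain the minimal network of Montanari (1974). Listing the probes keeps the output linear in the input.

A *polymorphism* of Γ is an operation on $D$ that preserves every relation of Γ when applied coordinatewise. We write $\mathbf D$ for the algebra on $D$ whose operations are the polymorphisms. They are idempotent, since Γ contains the constants. A *Mal'tsev* operation satisfies $t(x,y,y)=t(y,y,x)=x$. A *majority* operation satisfies $t(x,x,y)=t(x,y,x)=t(y,x,x)=x$.

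A language has *bounded width* if some fixed level of local consistency decides its CSPs. A majority polymorphism implies bounded width (Feder and Vardi 1998).

**Definition 2.** Γ is *3-permutable* if it has polymorphisms $p$ and $q$ such that
$$p(x,y,y)=x,\qquad p(x,x,y)=q(x,y,y),\qquad q(x,x,y)=y .$$

A Mal'tsev polymorphism serves as $p$, with $q(x,y,z)=z$.

**Example 1.** Let $t(x,y,z)$ be $z$ if $x=y$, and $x$ otherwise. This Mal'tsev operation preserves all unary and bi-functional constraints, and so does the majority operation $t(x,t(x,y,z),z)$.

Positive Boolean clauses with equalities have bounded width and no Mal'tsev polymorphism. They are 3-permutable, with $p=x\vee(z\wedge\neg y)$ and $q=z\vee(x\wedge\neg y)$.

The constraint $x\le y$ on $\{0,1\}$ is not 3-permutable. Otherwise we would have $1=p(1,0,0)\le p(1,1,0)=q(1,0,0)\le q(1,1,0)=0$.

A relation is *definable* from Γ if it can be written using relations of Γ, equality, conjunction and existential quantifiers. Definable constraints can be replaced by their definitions in linear time, with equalities removed by identifying variables.

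A congruence of a finite algebra is *irreducible* if it is not the meet of the congruences strictly above it. In particular, it is not the full relation. Every congruence is the meet of the irreducible congruences that contain it. An algebra is *subdirectly irreducible* if equality is an irreducible congruence. It then has a least congruence other than equality, its *monolith*. A congruence is irreducible exactly when its quotient is subdirectly irreducible.

We use the following known results.

- **(F1)** A nonempty relation is definable from Γ if and only if all polymorphisms preserve it (Geiger 1968; Bodnarchuk et al. 1969).
- **(F2)** If Γ has bounded width, every congruence lattice in the variety generated by $\mathbf D$ is meet-semidistributive (Barto and Kozik 2014; see Kozik 2016, Section 4.2).
- **(F3)** If Γ does not have bounded width, there is a map $\rho$ from a subset of $D$ onto a nontrivial finite Abelian group $G$ with the following property. For all integers $i,j,l$ and all $g\in G$, the preimage under $\rho$ of the relation $ix+jy+lz=g$ is definable (Barto and Kozik 2016, Theorems 3.7 and 3.8).
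- **(F4)** If Γ is 3-permutable, every congruence lattice in the variety generated by $\mathbf D$ is modular (Jónsson 1953; Hagemann and Mitschke 1973).
- **(F5)** If Γ is not 3-permutable, there are $a_i,b_i\in D$, $i=0,1,2$, with the following property. For $i=1,2$, let $R_i$ be the subalgebra of $\mathbf D^2$ generated by $(a_{i-1},a_i)$, $(b_{i-1},a_i)$ and $(b_{i-1},b_i)$. Then no $c$ satisfies both $R_1(a_0,c)$ and $R_2(c,b_2)$ (Valeriote and Willard 2014).
- **(F6)** A variety with a Mal'tsev term and distributive congruence lattices has a majority term (Pixley 1963). A relation preserved by a majority operation is the conjunction of its binary projections (Baker and Pixley 1975).

A modular lattice that is not distributive contains the five-element diamond, which is not meet-semidistributive. So (F2) and (F4) give:

- **(F7)** If Γ is 3-permutable and has bounded width, every congruence lattice in the variety generated by $\mathbf D$ is distributive.

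The lower bounds use two problems. The *all-edges triangle* problem asks which edges of an $m$-edge graph lie in a triangle. Under either the 3SUM hypothesis or the all-pairs shortest paths (APSP) hypothesis, it has no $O(m^{4/3-\varepsilon})$ algorithm for any $\varepsilon>0$ (Pătraşcu 2010; Vassilevska Williams and Xu 2020).

In *online matrix-vector multiplication*, an $n\times n$ Boolean matrix $M$ is followed by $n$ vectors $v$, and each Boolean product $Mv$ must be output before the next vector arrives. The *OMv hypothesis* says that no bounded-error algorithm does this in time $O(n^{3-\varepsilon})$ for any $\varepsilon>0$ (Henzinger et al. 2015).

## 3 Variable Substitution on Views

The usual hidden variable encoding turns any CSP into one with only binary functional constraints. Each original variable $x$ has domain $D_x=D$. Each constraint or probe $c$ becomes a variable whose domain $D_c$ is its set of allowed tuples. If $y$ is the $i$-th variable in the scope of $c$, we add the constraint that $y$ equals the $i$-th coordinate of $c$.

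We call the result the *functional network*. Its domains are subalgebras of powers of $\mathbf D$, and its constraints have the form $y=f(x)$ for a homomorphism $f:D_x\to D_y$. To compute the minimal network is to find the values of this network that occur in solutions.

**Definition 3.** A *view* is a pair $[x,A]$ with $A\subseteq D_x$. It stands for the Boolean variable "$x\in A$". Let $\equiv$ be the least equivalence relation on views that is closed under two rules.

1. For each constraint $y=f(x)$ and each $B\subseteq D_y$, we have $[y,B]\equiv[x,f^{-1}(B)]$.
2. If $[x,A]\equiv[y,B]$ and $[x,A']\equiv[y,B']$, then $[x,A\setminus A']\equiv[y,B\setminus B']$. Here $x=y$ is allowed.

The *live domain* of $x$ is $L_x=\{a\in D_x : [x,\{a\}]\not\equiv[x,\emptyset]\}$.

Rule 1 substitutes $f(x)$ for $y$ in a view. Rule 2 substitutes equal views in the functional constraint that defines a difference. Neither rule adds a constraint to the network.

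**Example 2.** Consider the clause $c$: $x\vee y$, the equalities $x=u$ and $y=v$, and a probe $c'$ on $(u,v)$. Rule 1 gives $[c,\{01\}]\equiv[c',\{00,01\}]$, since both say that $x=0$. It also gives $[c,\{01,11\}]\equiv[c',\{01,11\}]$, since both say that $y=1$. By Rule 2, $[c',\{00\}]\equiv[c,\emptyset]\equiv[c',\emptyset]$. The tuple $00$ is removed from the probe, although arc consistency keeps it.

**Property 1.**

- (a) $[x,A]\equiv[x,B]$ if and only if $A\cap L_x=B\cap L_x$.
- (b) $f(L_x)=L_y$ for every constraint $y=f(x)$.
- (c) Every solution gives $x$ a value in $L_x$.
- (d) Rule 2 also holds for intersections. If $[x,A]\equiv[y,\emptyset]$, then $A\cap L_x=\emptyset$.

*Proof.* (a) On the subsets of $D_x$, the relation $\equiv$ respects differences, and hence complements and intersections. It is therefore a congruence of a finite Boolean algebra. Such a congruence identifies two sets exactly when they differ only in atoms equivalent to $\emptyset$.

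(b) By Rule 1, $[y,\{b\}]\equiv[y,\emptyset]$ if and only if $[x,f^{-1}(b)]\equiv[x,\emptyset]$. Now apply (a).

(c) In a fixed solution, having the same truth value is an equivalence relation on views that is closed under both rules. If $x$ has value $a$, then $[x,\{a\}]$ is true and $[x,\emptyset]$ is false.

(d) The first claim follows from $A\cap A'=A\setminus(A\setminus A')$. For the second, Rule 2 gives $[x,A\setminus A]\equiv[y,\emptyset]$. Thus $[x,A]\equiv[x,\emptyset]$, and (a) applies. □

The relation $\equiv$ is a congruence closure, so it can be computed by the method of Downey, Sethi and Tarjan (1980). Figure 1 shows the procedure that is called when a variable, constraint or probe arrives. It reports that the CSP is unsatisfiable when a live domain becomes empty.

```
algorithm View_Substitution(new network variable x) {
1.  Put each view [x,A] in a class with a new label;  L_x ← D_x;
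2.  for all A, B ⊆ D_x:  File(x,A,B);
3.  for each constraint y = f(x) and each B ⊆ D_y:
        queue the pair ([y,B], [x,f⁻¹(B)]);
4.  while (the queue is not empty) {
5.      Take and delete a pair of views from the queue;
6.      if (their classes differ) {
7.          Give the smaller class the label of the larger;
8.          for each relabelled view [z,A] {
9.              for all B ⊆ D_z:  File(z,A,B);  File(z,B,A);
10.             Recompute L_z;
}   }   }   }

procedure File(x,A,B) {
    key ← (label of [x,A], label of [x,B]);
    if (the table holds a view w under key) queue (w, [x,A\B]);
    else store [x,A\B] under key;
}
```

*Fig. 1. Incremental substitution on views.*

**Theorem 1.** For fixed Γ and $k$, `View_Substitution` maintains all live domains during $m$ additions in total time $O(m\log^2m)$.

*Proof.* Labels are never reused, so every queued pair is justified by Rule 1 or Rule 2. When the queue is empty, every triple $(x,A,B)$ has been filed under its current key. The classes are then closed under both rules, so they are the classes of $\equiv$.

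There are $O(m)$ views, and each occurs in $O(1)$ triples. A view is relabelled only when its class at least doubles. Hence there are $O(m\log m)$ calls to `File` and queued pairs. With a balanced search tree as the table, each costs $O(\log m)$. □

## 4 Completeness for 3-Permutable Languages of Bounded Width

Throughout this section, Γ is 3-permutable and has bounded width. Until Theorem 2, we also assume that every live domain is nonempty. We rewrite the network in terms of *parameters*, which can then be assigned one at a time without backtracking. The parameters are used only in the proof.

### 4.1 Parameters

Let $A_x$ be the subalgebra of $D_x$ generated by $L_x$. By Property 1(b), each constraint $y=f(x)$ restricts to a homomorphism from $A_x$ onto $A_y$. We also call this restriction $f$.

**Definition 4.** A *factor* is a pair $(x,\theta)$, where $\theta$ is an irreducible congruence of $A_x$. For each constraint $y=f(x)$, we *link* every factor $(y,\varphi)$ to the factor $(x,f^{-1}(\varphi))$. The link carries the isomorphism $A_x/f^{-1}(\varphi)\to A_y/\varphi$ induced by $f$. A *parameter* is a connected component of factors. $U_x$ is the set of parameters that have a factor at $x$.

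**Property 2.** A parameter $u$ has at most one factor at each variable. There are a subdirectly irreducible algebra $B_u$ and, for each factor $(x,\theta)$ of $u$, a homomorphism $h_{xu}$ from $A_x$ onto $B_u$ with kernel $\theta$, such that:

- (a) for each constraint $y=f(x)$, we have $U_y\subseteq U_x$, and $h_{xu}=h_{yu}\circ f$ for all $u\in U_y$;
- (b) $[x,h_{xu}^{-1}(b)]\equiv[y,h_{yu}^{-1}(b)]$ for all variables $x,y$, all $u\in U_x\cap U_y$ and all $b\in B_u$.

*Proof.* A walk along links from $(x,\theta)$ to $(y,\varphi)$ induces an isomorphism $\iota:A_x/\theta\to A_y/\varphi$. For every $\theta$-class $K$,
$$[x,K]\equiv[y,\iota(K)].\tag{1}$$
For a single link, this follows from Rule 1 and Property 1(a), because $L_x\subseteq A_x$. The general case follows by symmetry and transitivity.

Suppose that $x=y$. By (1) and Property 1(a), $\iota(a/\theta)=a/\varphi$ for every $a\in L_x$. Both sides are homomorphisms in $a$, and $L_x$ generates $A_x$. So the equation holds on all of $A_x$. It follows that $\theta=\varphi$ and that $\iota$ is the identity.

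Thus $u$ has at most one factor at $x$, and the isomorphism between two factors of $u$ does not depend on the walk. Identify all the quotients in $u$ along these isomorphisms, and call the result $B_u$. Let $h_{xu}$ be the quotient map. Then (a) holds by construction, and (b) is (1). □

The irreducible congruences of $A_x$ meet in equality. Hence an element $a\in A_x$ is determined by its *coordinates* $h_{xu}(a)$, $u\in U_x$.

**Property 3.** Suppose $u,v\in U_z$ and $h_{zv}=g\circ h_{zu}$ for a homomorphism $g:B_u\to B_v$. Then every variable $x$ with $u\in U_x$ has $v\in U_x$ and $h_{xv}=g\circ h_{xu}$.

*Proof.* The factors of $u$ are connected. So it suffices to carry the conclusion in both directions across a constraint $y=f(x)$ with $u\in U_y$. From $y$ to $x$, compose with $f$ and use Property 2(a).

Now suppose that the conclusion holds at $x$. The map $g\circ h_{yu}$ is onto $B_v$, so its kernel $\varphi$ is irreducible. Since $g\circ h_{yu}\circ f=h_{xv}$, the factor $(y,\varphi)$ is linked to the factor of $v$ at $x$. Therefore $v\in U_y$ and $h_{yv}\circ f=h_{xv}=g\circ h_{yu}\circ f$. As $f$ is onto, $h_{yv}=g\circ h_{yu}$. □

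Write $v\le u$ if $\ker h_{xu}\subseteq\ker h_{xv}$ for some $x$ with $u,v\in U_x$. By Property 3, the same then holds at every $x$ with $u\in U_x$. So $\le$ is a partial order, and every $U_x$ is downward closed.

### 4.2 Assigning the Parameters

**Definition 5.** Let $W$ be a downward closed set of parameters, and let $\sigma(u)\in B_u$ for each $u\in W$. The assignment $\sigma$ is *admissible* if every variable $x$ has a value $a\in A_x$ with $h_{xu}(a)=\sigma(u)$ for all $u\in W\cap U_x$.

**Proposition 1.** Let $\sigma$ be admissible on $W$, and let $z$ be a minimal parameter outside $W$. Then $\sigma$ extends to an admissible assignment on $W\cup\{z\}$.

*Proof.* Only the variables $x$ with $z\in U_x$ matter. For such an $x$, let $e_x$ be the homomorphism that sends $a\in A_x$ to its coordinates in $W\cap U_x$. Put
$$S_x=\{h_{xz}(a) : a\in A_x,\ e_x(a)\text{ agrees with }\sigma\}.$$
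These sets are nonempty, and we must show that they have a common element. Let $\mu$ be the monolith of $B_z$.

*Step 1: all the $S_x$ lie in one $\mu$-class $K$.* Let $\psi\supseteq\mu$ be an irreducible congruence of $B_z$. Its preimage under any one map $h_{xz}$ gives a factor of some parameter $v<z$. By Property 3, a single homomorphism $g:B_z\to B_v$ with kernel $\psi$ satisfies $h_{xv}=g\circ h_{xz}$ for all the variables $x$ under consideration. Since $z$ is minimal, $v\in W$. So $g$ takes the value $\sigma(v)$ on every $S_x$. The claim follows because $\mu$ is the meet of these congruences $\psi$.

*Step 2: for $b,b'\in K$, there are $a,a'\in A_x$ with $h_{xz}(a)=b$, $h_{xz}(a')=b'$ and $e_x(a)=e_x(a')$.* Write $h=h_{xz}$ and $e=e_x$, and let
$$T=\{(h(a),h(a')) : e(a)=e(a')\}.$$
This is a reflexive and symmetric subalgebra of $B_z^2$. To see that it is transitive, suppose $e(a_1)=e(a_2)$, $h(a_2)=h(a_3)$ and $e(a_3)=e(a_4)$. By Definition 2, the elements $p(a_1,a_2,a_3)$ and $q(a_2,a_3,a_4)$ have the same image under $e$. Their images under $h$ are $h(a_1)$ and $h(a_4)$. So $T$ is a congruence.

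Suppose that $T$ is equality. Then the meet of the congruences $\ker h_{xu}$, $u\in W\cap U_x$, is contained in $\ker h$. The congruence lattice of $A_x$ is distributive by (F7), and $\ker h$ is irreducible. Hence a single $\ker h_{xu}$ is contained in $\ker h$. This gives $z\le u\in W$, which is impossible because $W$ is downward closed. Therefore $T\supseteq\mu$, as required.

*Step 3: the sets $S_x$ intersect.* Call a nonempty set $S\subseteq K$ *stable* if
$$p(s,b,b')\in S\quad\text{and}\quad q(b,b',s)\in S\qquad\text{for all }s\in S\text{ and }b,b'\in K.$$

Each $S_x$ is stable. Indeed, let $a_0$ witness $s\in S_x$, and take $a,a'$ from Step 2. Both $p(a_0,a,a')$ and $q(a,a',a_0)$ have image $e_x(a_0)$ under $e_x$. They witness the two required memberships.

Now let $S$ and $S'$ be stable, with $s\in S$ and $s'\in S'$. The element $p(s,s,s')=q(s,s',s')$ lies in both sets. So $S\cap S'$ is nonempty, and it is again stable. By induction, all the $S_x$ have a common element, which we assign to $z$. □

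**Theorem 2.** Let Γ be 3-permutable and of bounded width. A CSP over Γ with probes is satisfiable if and only if all its live domains are nonempty. In that case, the live domains form its minimal network.

*Proof.* By Property 1(c), it suffices to assume that all live domains are nonempty and to extend any $a\in L_x$ to a solution.

Define $\sigma(u)=h_{xu}(a)$ on $W=U_x$. We check admissibility at a variable $y$. If $U_x\cap U_y$ is empty, any value in $A_y$ will do. Otherwise, put
$$A=\bigcap_{u\in U_x\cap U_y}h_{xu}^{-1}(\sigma(u)),\qquad B=\bigcap_{u\in U_x\cap U_y}h_{yu}^{-1}(\sigma(u)).$$
Properties 2(b) and 1(d) give $[x,A]\equiv[y,B]$. Since $a\in A\cap L_x$, Property 1(d) shows that $B\ne\emptyset$. So $\sigma$ is admissible.

By Proposition 1, $\sigma$ extends to an admissible assignment of all parameters. Each variable $y$ then has a unique value $s(y)\in A_y$ whose coordinates agree with $\sigma$, and $s(x)=a$. For a constraint $y'=f(y)$, Property 2(a) shows that $f(s(y))$ and $s(y')$ have the same coordinates. They are therefore equal, and $s$ is a solution. □

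## 5 The Limits of Substitution

### 5.1 Incompleteness

Substitution makes no progress when constraints overlap in single variables and never equate views of different variables.

**Proposition 2.** Let $Q$ be a CSP with probes whose relations are definable from Γ. Assume that every variable lies in a scope, no scope repeats a variable, and any two scopes share at most one variable. Suppose each variable $x$ has a set $E_x$ of at least two values, and each constraint or probe $c$ has a set $T_c$ of allowed tuples, such that:

- $T_c$ projects onto $E_x$ at every $x$ in its scope;
- the projection of $T_c$ on any two of its variables is a connected bipartite graph.

Replace the constraints of $Q$ by their definitions. In the resulting CSP, all live domains are nonempty, and $T_c\subseteq L_c$ for every probe $c$.

*Proof.* By connectivity, no definition identifies two variables of its scope. The *block* of a constraint $c$ consists of its scope and the network variables that arise from its definition. The block of a probe consists of the probe and its scope. Extend each $\tau\in T_c$ to one solution $s_\tau$ of the block.

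A view $[w,A]$ in the block of $c$ determines the set $Z=\{\tau\in T_c : s_\tau(w)\in A\}$. We give the view a *tag*:

- $0$ if $Z=\emptyset$, and $1$ if $Z=T_c$;
- $(x,B)$ if $Z=\{\tau : \tau_x\in B\}$ for a scope variable $x$ and a nonempty proper subset $B$ of $E_x$;
- $(c,Z)$ otherwise.

Connectivity makes the pair $(x,B)$ unique when it exists. Within a block, tags thus correspond bijectively to subsets of $T_c$. A view of a shared variable gets the same tag from every block that contains it.

Having the same tag is closed under Rule 1, because each functional constraint lies within a block. It is also closed under Rule 2 within a block. Two different blocks have in common only the tags $0$, $1$ and $(x,B)$, where $x$ is their shared variable, if any. Differences of such tags are computed in the same way in both blocks. So Rule 2 holds between blocks as well.

Equivalent views therefore have equal tags. The view $[w,\{s_\tau(w)\}]$ does not have tag $0$, so $s_\tau(w)\in L_w$. □

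**Theorem 3.** For any $k\ge2$, `View_Substitution` computes the minimal network of every CSP over Γ with probes if and only if Γ is 3-permutable and has bounded width.

*Proof.* One direction is Theorem 2.

Suppose Γ is not 3-permutable, and take $R_1,R_2$ from (F5). We have $a_i\ne b_i$ for each $i$, since otherwise the generators would connect $a_0$ to $b_2$. Apply Proposition 2 to $R_1(x_0,x_1)$, $R_2(x_1,x_2)$ and a probe on $(x_0,x_2)$. Let $E_{x_i}=\{a_i,b_i\}$. As $T_c$, use the three generators for each constraint, and $E_{x_0}\times E_{x_2}$ for the probe. The tuple $(a_0,b_2)$ stays live but occurs in no solution.

Suppose Γ does not have bounded width, and take $\rho$ and $G$ from (F3). Arrange nine variables in a $3\times3$ array. Require their images under $\rho$ to sum to $0$ in every row and in two columns, and to a nonzero element in the last column. There is no solution. Let every $E_x$ contain exactly one preimage of each group element, and let $T_c$ consist of all allowed triples of these values. The binary projections are complete bipartite graphs. By Proposition 2, no live domain is empty. □

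### 5.2 Lower Bounds for All Algorithms

**Theorem 4.** Consider minimal networks over Γ with binary probes.

- (a) If Γ is not 3-permutable, the all-edges triangle problem reduces in linear time to computing them.
- (b) If Γ does not have bounded width, then for some prime $\ell$ the same holds for the solvability of linear systems over $\mathbb Z_\ell$ with at most three variables per equation.

*Proof.* (a) For each vertex $i$ of the graph, create variables $x_i,y_i,z_i$. For each ordered pair $(i,j)$ of adjacent vertices, add $R_1(x_i,y_j)$, $R_2(y_i,z_j)$ and a probe on $(x_i,z_j)$, with $R_1,R_2$ as in (F5).

If $i$ and $j$ have a common neighbour, no solution has $x_i=a_0$ and $z_j=b_2$. If they have none, assign:

- $a_0$ to $x_i$, and $b_0$ to the other $x$-variables;
- $a_1$ to the $y$-variables of the neighbours of $i$, and $b_1$ to the other $y$-variables;
- $b_2$ to $z_j$, and $a_2$ to the other $z$-variables.

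Every constraint receives one of its generators. So the minimal relation of the probe omits $(a_0,b_2)$ exactly when the edge $ij$ lies in a triangle.

(b) In (F3), choose $g\in G$ of prime order $\ell$. Read the system over $G$, replacing each right-hand side $c$ by $cg$ and adding $\ell x=0$ for every variable $x$. The elements with $\ell x=0$ form a vector space over $\mathbb Z_\ell$, which has a linear projection onto the line spanned by $g$. Solvability is thus unchanged. By (F3), the new system can be written as a CSP over Γ. Its minimal network is nonempty exactly when the system is solvable. □

**Corollary 1.** Assume the 3SUM or the APSP hypothesis. Assume also that for no prime $\ell$ can systems of $m$ three-variable equations over $\mathbb Z_\ell$ be decided in time $m^{1+o(1)}$. Then, for any fixed $k\ge2$, minimal networks over Γ can be computed in time $m^{1+o(1)}$ if and only if Γ is 3-permutable and has bounded width.

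## 6 Beyond Incremental Solving

We now allow constraints to be retracted. An *update* inserts or deletes a constraint or an isolated variable, and satisfiability must be reported after each update. We start from the empty CSP, and $m$ bounds its size throughout. An algorithm has *amortized time* $T(m)$ if it processes any $t$ updates in time $O((m+t)T(m))$.

### 6.1 Substitution with Deletions

Live domains cannot be kept explicitly, because one update may change all of them. Instead we substitute away the variables with the largest domains, in such a way that one update causes only a constant number of updates to the reduced problem.

**Definition 6.** A *$\delta$-network* is a binary CSP in which each domain $A_x$ is an algebra with at most $\delta$ elements and two operations, one Mal'tsev and one majority. A constraint on $(x,y)$ is a possibly empty subset of $A_x\times A_y$ that is closed under both operations. We allow $x=y$.

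**Proposition 3.** Fix $\delta\ge2$. For a $\delta$-network of size at most $m$ undergoing updates, one can maintain an equisatisfiable $(\delta-1)$-network of size $O(m)$. Each update takes $O(\log^2m)$ amortized time and causes $O(1)$ updates to the new network.

*Proof.* There are three steps. The first two replace each variable and constraint separately by a constant number of others. Empty constraints are always moved to a dummy variable with one value.

*Step 1: splitting.* Suppose $|A_x|=\delta$ and $A_x$ is not subdirectly irreducible. Then it has two congruences, both larger than equality, whose meet is equality. Replace $x$ by two variables over the two quotients, constrained to the image of $A_x$. Each old constraint now has arity at most four. By (F6), we can replace it by its binary projections.

Call the remaining variables with $\delta$ values *large*. A large variable $z$ has a monolith $\mu_z$. We add a variable $\bar z$ with domain $A_z/\mu_z$ and the constraint $\bar z=z/\mu_z$.

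*Step 2: simplifying the other constraints.* Consider each of the other constraints $R$. Suppose that its projection on a large end $z$ is a proper subset $B$ of $A_z$. Replace that end by a new variable $w$ with domain $B$, and add $w=z$. We call $w$ a *pin* at $z$. After this, $R$ projects onto the whole domain at each of its large ends.

Let $z$ be such an end. If $(a,c)$, $(a',c)$ and $(a',c')$ are in $R$, the Mal'tsev operation puts $(a,c')$ in $R$. Hence having a common support in $R$ is a congruence $\lambda$ of $A_z$, and $\lambda$-related values have the same supports.

- If $\lambda$ is not equality, it contains $\mu_z$. We then replace this end of $R$ by $\bar z$.
- If $\lambda$ is equality, $R$ is functional on $z$. The other end must then have $\delta$ values, so $R$ is an isomorphism between large variables.

Large variables now occur only in isomorphisms, in pin equations and in the constraints $\bar z=z/\mu_z$.

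*Step 3: substitution.* Let $H$ be the graph of isomorphisms on the large variables. Take a spanning forest of $H$, and root each tree at its least numbered variable $r$. Let $F_r$ be the set of values of $r$ that are fixed by the composite isomorphism of every closed walk of $H$ at $r$. This set is closed under the operations. All isomorphisms in the component of $r$ hold if and only if those in its tree hold and the value of $r$ lies in $F_r$.

If $F_r$ is empty, add an empty constraint. If it is a nonempty proper subset of $A_r$, add an *extra pin* at $r$ with domain $F_r$. Attach all pins to the forest as leaves, and list the pins of each tree in the order of an Euler tour.

Delete the large variables and their constraints, and add the following:

1. for each edge $z'=g(z)$ of $H$, the induced isomorphism between $\bar z$ and $\bar z'$, which exists because $g$ maps $\mu_z$ to $\mu_{z'}$;
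2. for each pin $w$ at $z$, the constraint $\bar z=w/\mu_z$;
3. for consecutive pins $w$ at $z$ and $w'$ at $z'$, the constraint $w'=g(w)$, where $g$ is the composite along the tree path from $z$ to $z'$.

The result is a $(\delta-1)$-network of size $O(m)$. Every solution of the old network gives a solution of the new one.

Conversely, take a solution of the new network and consider one tree. If the tree has a pin, give the value of its first pin to the variable at which that pin is attached, and propagate along the tree. The constraints of type 3 ensure all pin equations, so $r$ takes a value in $F_r$. Those of types 1 and 2 ensure all equations $\bar z=z/\mu_z$. If the tree has no pin, then $F_r=A_r$. Give $r$ any value in the class assigned to $\bar r$, and propagate. The constraints of type 1 again ensure the equations $\bar z=z/\mu_z$. So the two networks are equisatisfiable.

*Maintenance.* The connectivity structure of Holm, de Lichtenberg and Thorup (2001) maintains a spanning forest in $O(\log^2m)$ amortized time. An edge update causes at most one cut and one link in the forest, and a connectivity query takes $O(\log m)$ time. We use one copy for $H$.

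We use a second copy for the graph with vertices $(z,a)$, $a\in A_z$, in which each isomorphism $z'=g(z)$ joins $(z,a)$ to $(z',g(a))$. A value $a$ lies in $F_r$ exactly when $(r,a)$ is connected to no $(r,b)$ with $b\ne a$. So $O(1)$ queries determine $F_r$. An update affects $O(1)$ components of $H$, and we replace only their extra pins or empty constraints.

We keep each Euler tour in a balanced search tree (Henzinger and King 1999). Each node stores the composite isomorphism of its segment, whether the segment contains a pin, and its least numbered large variable. A link or cut, including one for a pin, takes $O(1)$ splits and concatenations. A split separates at most one pair of consecutive pins, and a concatenation creates at most one. Such a pair and its composite are found in $O(\log m)$ time.

The composite along a tour segment equals the composite along the tree path, since opposite traversals of an edge cancel. Pairs that were not separated keep their segments and hence their constraints. Thus only $O(1)$ constraints change. □

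**Theorem 5.** If Γ has a Mal'tsev and a majority polymorphism, satisfiability over Γ can be maintained under arbitrary updates in $O(\log^2m)$ amortized time.

*Proof.* The functional network of Section 3 is a $\delta$-network for a constant $\delta$, and each update changes it in $O(1)$ places. Apply Proposition 3 a total of $\delta-1$ times. The resulting 1-network is satisfiable exactly when it has no empty constraint, which we track with a counter. □

The same structure decides whether an assignment to $j$ variables extends to a solution, using $j$ insertions and $j$ deletions.

### 6.2 Hardness of Backtracking

**Theorem 6.** Assume the OMv hypothesis. If Γ lacks a Mal'tsev or a majority polymorphism, satisfiability over Γ cannot be maintained in amortized time $O(m^{1/2-\varepsilon})$ for any $\varepsilon>0$. This holds even if each deletion removes the most recently inserted constraint still present.

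*Proof.* We solve OMv using a CSP of size $O(n^2)$ and $O(n^2\log n)$ updates. The stated update time would then give a running time of $O(n^{3-\varepsilon'})$ for some $\varepsilon'>0$. After an initial CSP is built, we insert and delete only constraints $x=a$, in stack order.

*Case 1: there is no Mal'tsev polymorphism.* Let $\alpha,\beta\in D^{D^2}$ be the two projection maps, regarded as tuples. Let $R$ be the relation generated by $(\alpha,\alpha)$, $(\beta,\alpha)$ and $(\beta,\beta)$. It is definable by (F1). It omits $(\alpha,\beta)$, because a polymorphism producing this pair would be Mal'tsev.

Create tuples of variables $X_i$ and $Y_j$, and impose $R(X_i,Y_j)$ whenever $M_{ij}=1$. Given $v$, insert $Y_j=\beta$ for every $j$ with $v_j=1$. Then, for each $i$ in turn, insert $X_i=\alpha$, read the answer and delete these last constraints.

If $(Mv)_i=1$, the CSP is unsatisfiable. Otherwise we obtain a solution by setting the other $X$-tuples to $\beta$ and the unassigned $Y$-tuples to $\alpha$. So we learn $Mv$ with $O(n)$ updates, after which we delete the constraints $Y_j=\beta$.

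*Case 2: there is a Mal'tsev polymorphism but no majority polymorphism.* Here Γ is 3-permutable. By (F7) and (F6), it cannot have bounded width. Take $\rho$ and $G$ from (F3), and an element $g\in G$ of prime order $\ell$. Using variables for partial sums, impose
$$\rho(y_i)=\sum_j M_{ij}\,\rho(x_j)\qquad(1\le i\le n).$$

Given $v$, choose a uniformly random subset $J$ of $\{j : v_j=1\}$. Fix $x_j$ to a preimage of $g$ for $j\in J$, and to a preimage of $0$ otherwise. For each $i$, test whether $y_i$ can take a fixed preimage of $0$.

The test fails exactly when $\sum_{j\in J}M_{ij}\not\equiv0\pmod\ell$. This never happens if $(Mv)_i=0$, and happens with probability at least $1/2$ otherwise. With $O(\log n)$ repetitions per vector, all products are correct with high probability. □

For this task, the assumption about constants can be dropped. The *core* of a language is its image under a unary polymorphism with the smallest range. A language and its core have the same satisfiable CSPs, and every unary polymorphism of a core is an automorphism.

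**Corollary 2.** Let Γ be a finite language, with or without constants. If its core has a Mal'tsev and a majority polymorphism, the conclusion of Theorem 5 holds. Otherwise, under the OMv hypothesis, the conclusion of Theorem 6 holds.

*Proof.* We may assume that Γ is a core. Mal'tsev and majority operations preserve constants, so it suffices to simulate constants with $O(1)$ updates each.

Keep a variable $c_a$ for each $a\in D$, and a constraint $R(c_{a_1},\dots,c_{a_r})$ for each tuple $(a_1,\dots,a_r)$ of each $R\in\Gamma$. In any solution these variables describe an automorphism. After composing with its inverse, we have $c_a=a$ for all $a$. To express $x=b$, add a second copy of these constraints with $x$ in place of $c_b$. This copy must also describe an automorphism, which holds exactly when $x=b$. □

## 7 Related Work

### 7.1 Substitution and Union-Find

The incremental elimination of bi-functional constraints is due to Zhang and Yap (2002), and the elimination of binary functional constraints to Zhang and Yap (2011). Their algorithms compose constraint tables and are polynomial in the domain size. Ours is a different procedure, and its constants are exponential in the size of a table. In exchange, it completely solves languages that mix functional, non-functional and non-binary constraints. Lesbre et al. (2025) study union-find structures whose edges are labelled by relations forming a group. The procedure of Figure 1 is standard congruence closure, and what is new is the characterization of its power.

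### 7.2 Consistency and Polymorphisms

For near-unanimity languages, a fixed level of strong consistency yields global consistency (Jeavons, Cohen and Cooper 1998). This method stores relations on all pairs of variables, or on larger tuples. One can also test each tuple by a separate call to a satisfiability algorithm, such as singleton arc consistency for bounded width (Kozik 2016) or an algorithm for Mal'tsev constraints (Bulatov and Dalmau 2006; Lagerkvist 2026). Both routes take at least quadratic time on sparse problems in the worst case.

The idea of comparing subsets of one domain along closed walks comes from the weak Prague instances of Barto and Kozik (2016). Yoshida (2026) uses an undirected version within a satisfiability test for bounded width. Those conditions guarantee that some solution exists, whereas Theorem 2 extends every remaining tuple to a solution.

The decomposition into subdirectly irreducible factors is classical. So is the fact, reproved in Proposition 1, that 3-permutability makes the image of a congruence a congruence (Carboni, Kelly and Pedicchio 1993).

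### 7.3 Dynamic Problems

Dynamic CSPs were introduced by Dechter and Dechter (1988), and Bessière (1991) maintains arc consistency under retraction. Berkholz, Keppeler and Schweikardt (2017) prove dichotomies under OMv for a fixed conjunctive query over changing relations. In our setting the relations are fixed and the conjunction changes.

Mal'tsev languages of bounded width were studied by Dalmau and Larose (2008). Chen, Valeriote and Yoshida (2019) showed that Mal'tsev and majority polymorphisms together characterize the constant-query testability of assignments. Their reduction to smaller domains through irreducible factors and isomorphism constraints is the closest precedent for Proposition 3. The pins and their Euler tour ordering are what make our reduction stable under updates.

## 8 Conclusion

For fixed finite languages with constants, substitution on views computes minimal networks exactly when the language is 3-permutable and has bounded width. Under the assumptions of Corollary 1, no almost linear algorithm covers a further language. When constraints can be retracted, the boundary under OMv moves to the languages with Mal'tsev and majority polymorphisms. Positive clauses with equalities lie between the two boundaries.

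Three questions remain open. Corollary 1 needs a separate assumption about sparse linear systems, which we have not derived from a standard hypothesis. Theorem 4(a) uses binary probes, so we have not classified the cost of computing minimal domains alone. Finally, we do not know whether the upper bounds can be made polynomial in the domain size.
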